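\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{On a Pathwise Proof of the Functional Central Limit Theorem for the Normalized Inverse-Gaussian Process}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Al Labadi and Zarepour that the centered and scaled normalized inverse-Gaussian process converges to a Brownian bridge as its concentration parameter grows. The processes for all values of the parameter are built from one Brownian path. An exact identity then reduces the theorem to the uniform continuity of that path on $[0,2]$. No central limit theorem, invariance principle, moment estimate or tightness criterion is used, and the base measure may be any probability measure on the line. The limit of the quantile process and a Glivenko-Cantelli theorem follow from the same identity.
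\end{abstract}

\section{Introduction}

A Bayesian nonparametric prior is the law of a random probability measure. The best known is the Dirichlet process of Ferguson (1973), whose marginals are normalized vectors of independent gamma variables. Lijoi, Mena and Pr\"unster (2005) replaced the gamma variables by inverse-Gaussian ones, and their prior is the subject of this paper.

We first fix the definitions. For $\gamma>0$, let $\mathrm{IG}(\gamma)$ be the \emph{inverse-Gaussian} law, with probability density
\begin{equation}
g_\gamma(x)=\frac{\gamma}{\sqrt{2\pi}}\,x^{-3/2}\exp\left\{\gamma-\frac12\left(\frac{\gamma^2}{x}+x\right)\right\},\qquad x>0, \label{ig}
\end{equation}
and let $\mathrm{IG}(0)$ be the unit mass at zero. Classically, $\mathrm{IG}(\gamma)$ is the law of the time at which a Brownian motion with unit drift, started at zero, first passes the level $\gamma$ (Karatzas and Shreve, 1991, Section 3.5.C). If $V_i\sim\mathrm{IG}(\gamma_i)$, $1\le i\le m$, are independent and $\sum_i\gamma_i>0$, the law of $(V_1,\ldots,V_m)/\sum_iV_i$ is the \emph{normalized inverse-Gaussian} distribution $\text{N-IG}(\gamma_1,\ldots,\gamma_m)$. When all the $\gamma_i$ are positive, its density on the simplex is
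\begin{equation}
\frac{2K_{-m/2}(\sqrt{R})}{(2\pi)^{m/2}R^{m/4}}\prod_{i=1}^m\gamma_ie^{\gamma_i}z_i^{-3/2},
\qquad R=\sum_{i=1}^m\frac{\gamma_i^2}{z_i}, \label{nig}
\end{equation}
with $K_\nu$ the modified Bessel function of the third kind. Formula (\ref{nig}) is often taken as the definition, but we shall not compute with it. For completeness, (\ref{nig}) and the first passage law are both verified at the end of the appendix.

Let $H$ be a probability measure on $\mathbb R$ and let $a>0$. A random probability measure $P_{H,a}$ is a \emph{normalized inverse-Gaussian process} with base measure $H$ and concentration parameter $a$, written $P_{H,a}\sim\text{N-IGP}(a,H)$, if
\[
\big(P_{H,a}(A_1),\ldots,P_{H,a}(A_m)\big)\sim\text{N-IG}\big(aH(A_1),\ldots,aH(A_m)\big)
\]
for every finite Borel partition $A_1,\ldots,A_m$ of $\mathbb R$. We use one symbol for a measure and its distribution function, and give the latter the values $0$ at $-\infty$ and $1$ at $\infty$.

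Al Labadi and Zarepour (2012, Theorem 1; see also 2013) found that the process
\begin{equation}
D_{H,a}(\cdot)=\sqrt a\,\big(P_{H,a}(\cdot)-H(\cdot)\big) \label{D}
\end{equation}
converges weakly to a Brownian bridge as $a\to\infty$. The idea of our proof is that the Brownian motion whose passage times generate $P_{H,a}$ also supplies this bridge. The Gaussian limit is thus present from the start, and no limit theorem is needed to produce it.

Section 2 gives the construction, states the theorem and compares the argument with earlier ones. Sections 3 and 4 treat the quantile process and the Glivenko-Cantelli theorem, and Section 5 comments on the scope of the method. The two results of Section 2 are proved in the appendix, independently of Sections 3 to 5.

\section{Functional Central Limit Theorem for the Normalized Inverse-Gaussian Process}

Let $D[-\infty,\infty]$ be the space of right-continuous functions with left limits on $[-\infty,\infty]$. It receives the Skorokhod topology from $D[0,1]$ through an increasing homeomorphism of the two intervals. We need only two facts about this topology: uniform convergence implies convergence in it, and a Borel law is determined by its finite-dimensional distributions (Billingsley, 1999, Section 12). A \emph{Brownian bridge with parameter measure} $H$ is a centered Gaussian element $B_H$ of this space with
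\[
\mathrm{Cov}\big(B_H(s),B_H(t)\big)=H(s\wedge t)-H(s)H(t).
\]

Let $W$ be a standard Brownian motion and put
\[
B(u)=W(u)-uW(1),\qquad 0\le u\le1.
\]
Then $B\circ H$ has the law of $B_H$. After discarding a null set, every path of $W$ is continuous, satisfies $W(s)/s\to0$ as $s\to\infty$, and takes negative values at arbitrarily small times. For $a>0$ and $u\ge0$, define
\begin{equation}
T_a(u)=\inf\left\{s\ge0:\ s-\frac{W(s)}{\sqrt a}>u\right\}. \label{T}
\end{equation}
The function $T_a$ is finite and nondecreasing, and $T_a(0)=0$. It is right-continuous because the inequality in (\ref{T}) is strict. A continuous path started at zero is exactly at level $u$ when it first passes $u$, so
\begin{equation}
\sqrt a\,\big(T_a(u)-u\big)=W\big(T_a(u)\big). \label{key}
\end{equation}
In particular $T_a(1)>0$, and we may set
\begin{equation}
F_a(t)=\frac{T_a(H(t))}{T_a(1)},\qquad -\infty\le t\le\infty. \label{F}
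\end{equation}

The lemma below identifies $F_a$, and the theorem gives its limit.

\begin{lemma}\label{L}
For each $a>0$, the process $F_a$ has the same law in $D[-\infty,\infty]$ as the distribution function of $P_{H,a}\sim\text{\rm N-IGP}(a,H)$.
\end{lemma}

\begin{theorem}\label{main}
Let $H$ be any probability measure on $\mathbb R$. As $a\to\infty$,
\begin{equation}
\sup_{-\infty\le t\le\infty}\left|\sqrt a\,\big(F_a(t)-H(t)\big)-B(H(t))\right|\overset{a.s.}{\longrightarrow}0. \label{as}
\end{equation}
Consequently, $D_{H,a}\overset{d}{\to}B_H$ in $D[-\infty,\infty]$ with the Skorokhod topology.
\end{theorem}

\noindent\textbf{Remark 1.} Al Labadi and Zarepour (2012) obtain the finite-dimensional limits from (\ref{nig}), using Bessel asymptotics and Scheff\'e's theorem, and then turn to a fourth-moment criterion for tightness. (In that preprint, the last step of the moment bound has a factor $a^{-2}$ where the scaling gives $a^2$, so a sharper estimate is needed there. This comment concerns the preprint only.) Al Labadi and Abdelrazeq (2017) give a general method for normalized increasing L\'evy processes with known finite-dimensional distributions. Hu and Zhang (2022) derive the theorem again, for nonatomic $H$, by applying the method of moments to the stick-breaking weights.

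\medskip
\noindent\textbf{Remark 2.} Another route is to apply Donsker's theorem, in its form for L\'evy processes, to the inverse-Gaussian subordinator and then divide by the total mass. Foss and Konstantopoulos (2007) obtain bridges from renewal and regenerative processes by an argument of this kind. That route is brief only because the central limit theorem and tightness are contained in the theorem quoted. Here the identity (\ref{key}) replaces the invariance principle altogether.

\medskip
\noindent\textbf{Remark 3.} The ingredients of the proof are classical. The passage times (\ref{T}) are the standard construction of the inverse-Gaussian subordinator. For the connection of this prior with Brownian excursions, see Pitman (2003) and Cerquetti (2026). Transferring a limit from a process with positive drift to its inverse is the idea of Vervaat (1972), and step (\ref{lim}) of our proof is an elementary instance of his lemma, which we prove directly. Evaluating a Brownian path at nearly deterministic random times is also the last step in the proof of Donsker's theorem by Skorokhod embedding. Our contribution is to combine these ideas, with the scaling chosen so that $W$ does not depend on $a$. We have not seen the theorem proved in this way.

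\medskip
\noindent\textbf{Remark 4.} Joint convergence on arbitrary Borel sets is a consequence of the theorem. For a partition $A_1,\ldots,A_m$, the law of $(D_{H,a}(A_i))_{i\le m}$ depends on $H$ only through the numbers $H(A_i)$. Applying (\ref{as}) to the base measure $\sum_iH(A_i)\delta_i$ and taking increments gives a centered Gaussian limit with covariances $H(A_i\cap A_j)-H(A_i)H(A_j)$. By additivity, the same holds for any finite family of Borel sets.

\section{Weak Convergence of the Normalized Inverse-Gaussian Quantile Process}

Write $F^{-1}(v)=\inf\{t:F(t)\ge v\}$. Al Labadi and Zarepour (2012) derive the limit of the quantile process by the functional delta method. With (\ref{as}) available, Vervaat's inversion argument and the mean value theorem suffice. Since quantile functions are left-continuous, $D[p,q]$ denotes here the left-continuous version of the Skorokhod space.

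\begin{corollary}
Let $0<p<q<1$. Suppose that, for some $\epsilon>0$, $H$ has a continuous positive derivative $h$ on $[H^{-1}(p)-\epsilon,H^{-1}(q)+\epsilon]$. Then, as $a\to\infty$,
\[
\sqrt a\,\big(P_{H,a}^{-1}(\cdot)-H^{-1}(\cdot)\big)\overset{d}{\to}-\frac{B(\cdot)}{h(H^{-1}(\cdot))}\qquad\text{in }D[p,q].
\]
\end{corollary}

\begin{proof}
Let $G_a=T_a/T_a(1)$ on $[0,1]$. By (\ref{as}) for the uniform base measure,
\[
\eta_a=\sup_{0\le u\le1}\left|\sqrt a\,(G_a(u)-u)-B(u)\right|\to0 .
\]
For $v\in[p,q]$ put $w=G_a^{-1}(v)$. Since $G_a(w-)\le v\le G_a(w)$ and $B$ is continuous, we have $|\sqrt a\,(v-w)-B(w)|\le\eta_a$. Hence $w-v\to0$, and then $\sqrt a\,(w-v)\to-B(v)$, both uniformly in $v$.

From $F_a=G_a\circ H$ we get $F_a^{-1}(v)=H^{-1}(w)$. On a neighborhood of $[p,q]$, the function $H^{-1}$ has the continuous derivative $1/(h\circ H^{-1})$. By the mean value theorem, $\sqrt a\,(F_a^{-1}-H^{-1})\to-B/(h\circ H^{-1})$ uniformly on $[p,q]$. Lemma \ref{L} now gives the result.
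\end{proof}

\section{A Glivenko-Cantelli Bound for the Normalized Inverse-Gaussian Process}

A Glivenko-Cantelli theorem was obtained along $a_n=cn^2$ by Al Labadi and Zarepour (2012), and along any positive power of $n$ by Hu and Zhang (2022). Two displays from the proof of Theorem \ref{main} give a bound that covers both cases.

\begin{corollary}
For $a>0$ and $0<\epsilon\le1$,
\[
\Pr\Big\{\sup_t|P_{H,a}(t)-H(t)|>\epsilon\Big\}\le2e^{-a\epsilon^2/64}.
\]
Hence, if $a_n/\log n\to\infty$, then $\sup_t|P_{H,a_n}(t)-H(t)|\to0$ almost surely, whatever the joint law of the processes $P_{H,a_n}$.
\end{corollary}

\begin{proof}
Let $M=\max_{[0,2]}|W|$. If $M\le\epsilon\sqrt a/4$, then (\ref{close}) gives $1/2\le T_a(1)\le2$, and (\ref{ratio}) gives $\sup_t|F_a(t)-H(t)|\le4M/\sqrt a\le\epsilon$. By the reflection principle, $\Pr\{M>x\}\le2e^{-x^2/4}$. The inequality now follows from Lemma \ref{L}, and the last assertion from the Borel-Cantelli lemma.
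\end{proof}

\section{Concluding Remarks}

Al Labadi and Zarepour (2012, Remark 2) point out that the corresponding theorems for the Dirichlet and two-parameter Poisson-Dirichlet processes were proved through distributional identities, and that no such identity was evident for the present prior. Lemma \ref{L} and (\ref{key}) provide one that serves this purpose.

The argument depends on the order of the real line and on the first passage meaning of the inverse-Gaussian law. It does not cover the other priors or the multivariate distribution functions treated by Hu and Zhang (2022). The almost sure convergence (\ref{as}) is a property of the particular versions $F_a$, whereas the weak convergence holds for all versions.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent\textbf{Proof of Lemma \ref{L}:}
By Brownian scaling and symmetry, $Y(r)=r-\sqrt a\,W(r/a)$ is a Brownian motion with unit drift. Its passage times $\tau(\gamma)=\inf\{r\ge0:Y(r)>\gamma\}$ satisfy $\tau(au)=aT_a(u)$. Since $Y(\tau(\gamma))=\gamma$, the strong Markov property shows that $\tau$ has independent increments, with
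\[
\tau(\gamma')-\tau(\gamma)\overset{d}{=}\tau(\gamma'-\gamma)\sim\mathrm{IG}(\gamma'-\gamma),\qquad 0\le\gamma\le\gamma'.
\]
Thus, for $-\infty=t_0<t_1<\cdots<t_m=\infty$, the variables $V_i=\tau(aH(t_i))-\tau(aH(t_{i-1}))$ are independent, with laws $\mathrm{IG}(aH(t_i)-aH(t_{i-1}))$. Moreover,
\[
F_a(t_i)-F_a(t_{i-1})=\frac{V_i}{V_1+\cdots+V_m}.
\]
By the definition of $P_{H,a}$, its increments over the same intervals have the same joint law. Both processes vanish at $-\infty$, and both are nondecreasing and right-continuous. They therefore have the same law in $D[-\infty,\infty]$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{main}:}
Fix a path of $W$, let $M=\max_{[0,2]}|W|$, and take $a>M^2$. Then $2-W(2)/\sqrt a>1$, so $T_a(u)\le2$ for all $u\in[0,1]$. By (\ref{key}),
\begin{equation}
\sup_{0\le u\le1}|T_a(u)-u|\le\frac{M}{\sqrt a}. \label{close}
\end{equation}
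Thus $T_a(1)\to1$ as $a\to\infty$ and, since $W$ is uniformly continuous on $[0,2]$,
\begin{equation}
W(T_a(u))\to W(u)\qquad\text{uniformly in }u\in[0,1]. \label{lim}
\end{equation}
Writing $T_a(u)-uT_a(1)=(T_a(u)-u)-u(T_a(1)-1)$ and using (\ref{key}) again, we get
\begin{equation}
\sqrt a\left(\frac{T_a(u)}{T_a(1)}-u\right)=\frac{W(T_a(u))-uW(T_a(1))}{T_a(1)}. \label{ratio}
\end{equation}
The right side converges to $W(u)-uW(1)=B(u)$, uniformly on $[0,1]$. Putting $u=H(t)$ proves (\ref{as}).

It follows that $\sqrt a\,(F_a-H)\to B\circ H$ in the Skorokhod topology almost surely, and hence in distribution. By Lemma \ref{L}, $\sqrt a\,(F_a-H)$ has the law of $D_{H,a}$, so $D_{H,a}\overset{d}{\to}B_H$. \hfill$\square$

\bigskip
\noindent\textbf{The two standard formulas of Section 1:}
To check that $\tau(\gamma)\sim\mathrm{IG}(\gamma)$ for $\gamma>0$, let $c>1$. The martingale $\exp\{(c-1)Y(r)-(c^2-1)r/2\}$ is bounded up to the finite time $\tau(\gamma)$, so optional stopping gives
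\[
E\,e^{-(c^2-1)\tau(\gamma)/2}=e^{-(c-1)\gamma}.
\]
By (\ref{ig}), $e^{-(c^2-1)x/2}g_\gamma(x)=e^{-(c-1)\gamma}c^2g_{c\gamma}(c^2x)$. Integrating over $x$ shows that $g_\gamma$ has the same Laplace transform as $\tau(\gamma)$.

To check (\ref{nig}), substitute $v_i=sz_i$, with $z_m=1-z_1-\cdots-z_{m-1}$, in $\prod_ig_{\gamma_i}(v_i)$. The Jacobian is $s^{m-1}$, so the first $m-1$ normalized coordinates have density
\[
(2\pi)^{-m/2}\left(\prod_{i=1}^m\gamma_ie^{\gamma_i}z_i^{-3/2}\right)\int_0^\infty s^{-m/2-1}e^{-(R/s+s)/2}\,ds.
\]
This is (\ref{nig}), by the integral representation $\int_0^\infty s^{\nu-1}e^{-(R/s+s)/2}\,ds=2R^{\nu/2}K_\nu(\sqrt R)$.

\end{document}
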